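# Avoiding the Maratos Effect by Means of Secant Estimates of Constraint Curvature, with R-Order Greater Than One at Regular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Panier and Tits showed that a sequential quadratic programming method with the $\ell_1$ merit function can converge two-step superlinearly while evaluating the constraints at auxiliary points only finitely often. Their search is nonmonotone, their analysis covers equality constraints, and their Hessian approximations are assumed to be bounded, uniformly positive definite and asymptotically accurate.

We give a monotone method, for equality and inequality constraints, in which the Hessian approximation and the second order correction both come from a weighted least squares fit to past gradients. Every accumulation point is stationary for the merit function. Suppose that one of them is a Karush-Kuhn-Tucker point satisfying linear independence and strong second order sufficiency, with Lipschitz Hessians nearby and multipliers smaller in magnitude than the penalty parameter. Then each iteration eventually uses one evaluation of the functions and their gradients, convergence is one-step Q-superlinear, and the R-order is at least the positive root of $\tau^{p+2}=\tau^{p+1}+1$. Here $p$ is the number of degrees of freedom left by the equality constraints and the inequality constraints with positive multipliers. Nothing is assumed about the matrices, the directions of the steps, or strict complementarity. For $p\ge2$, no deterministic first order method can guarantee an order above the positive root of $\tau^{p}=\tau^{p-1}+1$ under these assumptions.

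**Key words:** constrained optimization, sequential quadratic programming, Maratos effect, secant methods, order of convergence.

**AMS subject classifications:** 90C30, 90C53, 90C55, 65K05.

## 1. Introduction.

We are concerned with the nonlinear program

$$\min f(x)\ \text{ s.t. }\ h(x)=0,\qquad g(x)\le 0, \tag{P}$$

with smooth $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^{m_e}$ and $g:\mathbb R^n\to\mathbb R^{m_i}$, and with methods that use only values and gradients. Sequential Quadratic Programming (SQP) is commonly globalized by a search on the merit function

$$w(x)=f(x)+r\sum_j|h_j(x)|+r\sum_j\max\{g_j(x),0\}.$$

As Maratos [15] observed, the curvature of the constraints can make this search reject the unit step at points arbitrarily near a solution. The classical remedies cost evaluations. The watchdog technique [6] may discard several iterations, and the correction of Mayne and Polak [16] needs the constraint values at an auxiliary point.

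Panier and Tits [19] compare a trial value of $w$ with the largest of the last four values, and compute the correction only when the unit step fails this test. For equality constraints they prove global convergence, two-step superlinear convergence, and that only finitely many corrections are computed [19, Theorems 3.3, 3.7 and 3.8]. These results are conditional on the Hessian approximations $H_k$. It is assumed that

$$\sigma_1I\preceq H_k\preceq\sigma_2I\qquad\text{and}\qquad \|P_k(H_k-G)P_kd_k\|=o(\|d_k\|), \tag{1.1}$$

where $\sigma_1>0$, $d_k$ is the SQP direction, $G$ is the Hessian of the Lagrangian at the solution, and $P_k$ projects onto the null space of the constraint Jacobian. The approach was extended to feasible iterates in [4] and to minimax problems in [23]. Other nonmonotone schemes are given in [11], [21], [22], and the search in [1] is relaxed by means of exact Hessians of the constraints. In this line of work, fast convergence rests on second derivatives or on hypotheses like (1.1). For equality constraints, the reduced Hessian methods of [2], [5] converge superlinearly without such hypotheses, but no order greater than one is obtained there.

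Orders greater than one are known for secant methods applied to $n$ equations. Let $\tau_N$ be the positive root of

$$\tau^{N+1}=\tau^N+1 .$$

Thus $\tau_1\approx1.618$, $\tau_2\approx1.466$, $\tau_3\approx1.380$, and $\tau_N$ decreases to one. The sequential secant method has local R-order $\tau_n$ if its steps stay uniformly linearly independent [18], and Broyden's method has local R-order at least $2^{1/(2n)}$ [10]. Closest to our rate result is the work of Griewank, Schlenkrich and Walther [13], who obtain the order $\tau_n$ with no independence assumption. Their update uses products of the Jacobian with vectors, which for the optimality conditions of (P) would be second derivatives. All these orders tend to one as the number of variables grows.

In this paper we construct an SQP method for which (1.1) is a conclusion and the rate in [19] is improved. Suppose that the iterates accumulate at a Karush-Kuhn-Tucker (KKT) point $x^*$ satisfying linear independence and strong second order sufficiency, that the Hessians are Lipschitz near $x^*$, and that the multipliers are smaller than $r$ in magnitude. For equality constraints, these conditions on $x^*$ are implied by those of [19]. We prove the following.

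- The unit step is eventually accepted by a monotone search on $w$, and no auxiliary point is used at any iteration.
- Convergence is one-step Q-superlinear.
- For some $\gamma>0$ and all large $k$,
$$\|x_k-x^*\|\le\exp(-\gamma\,\tau_N^{\,k}),\qquad N=\min\{n,p+1\}. \tag{1.2}$$

Here $p$ is $n$ minus the number of equality constraints and of inequality constraints with a positive multiplier. For instance, with one degree of freedom the order exceeds $1.46$, however many variables and nonlinear constraints there are. The method needs to know neither $p$ nor the active set, and strict complementarity is not required. We know of no earlier method for (P) that uses one evaluation of values and gradients per iteration and has a proven order above one depending only on $p$.

The method rests on the following observation. If the Hessians of the objective and of all the constraints are fitted to past gradient differences with the same weights, then a single matrix $V_k$ controls all the errors. The estimates become accurate along the steps, so the correction can be predicted instead of measured. A step along which the error bound is poor multiplies $\det V_k$ by a large factor, so a bound on this determinant gives a rate. Here the correction plays a second role. It keeps the steps so close to the tangent space that the $n-p$ normal directions together cost no more than one tangent direction.

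Several ingredients are borrowed. Least squares fits to many secant equations appear in [3], and symmetric versions in [12], [20]. Ratios of determinants are a standard tool in sequential regression [14]. The arc search is that of [16], [19], and the penalized subproblems are Fletcher's [8]. Corrections derived from second order expansions of the constraints are used in [9], and multiplier estimates from an auxiliary quadratic program in [7].

Section 2 states the algorithm and Section 3 analyzes it. In Section 4 an example shows that, for $p\ge2$, no deterministic first order method can guarantee an order above $\tau_{p-1}$. Section 5 discusses the limitations of the results.

## 2. An algorithm.

Let $c=(c_1,\dots,c_m)$ list the components of $h$ and then those of $g$. Let $A(x)$ be the Jacobian of $c$, let $c_0=f$, and let $L(x,\lambda)=f(x)+\langle\lambda,c(x)\rangle$. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. With

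$$\Lambda=[-r,r]^{m_e}\times[0,r]^{m_i},\qquad \psi(\xi)=\max_{\lambda\in\Lambda}\langle\lambda,\xi\rangle,$$

we have $w(x)=f(x)+\psi(c(x))$. We set

$$\hat w(x;d)=f(x)+\langle\nabla f(x),d\rangle+\psi(c(x)+A(x)d).$$

For $H$ symmetric positive definite and $q\in\mathbb R^m$, let $QP(x,H,q)$ be the problem

$$\min_d\ \tfrac12\langle d,Hd\rangle+\langle\nabla f(x),d\rangle+\psi(c(x)+q+A(x)d).$$

It is equivalent to a convex quadratic program and always has a unique solution $d$. This solution is characterized by the existence of a multiplier $\lambda\in\Lambda$ with

$$Hd+\nabla_xL(x,\lambda)=0,\qquad \psi(\xi)=\langle\lambda,\xi\rangle,\qquad\text{where }\ \xi=c(x)+q+A(x)d. \tag{2.1}$$

If the usual SQP subproblem has a solution with multipliers in $\Lambda$, as is assumed in [19], then that solution solves $QP(x,H,0)$. We call $x$ *stationary* if $d=0$ solves $QP(x,H,0)$. By (2.1), this does not depend on $H$, and a feasible stationary point is a KKT point of (P).

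Given iterates $x_0,\dots,x_k$, define, for $i<k$ and $j=0,\dots,m$,

$$s_i=x_{i+1}-x_i,\qquad y_i^j=\nabla c_j(x_{i+1})-\nabla c_j(x_i),\qquad \omega_i=\frac1{(i+1)\|s_i\|^2},\qquad z_i=\omega_is_i .$$

The estimate $B_k^j$ of the Hessian of $c_j$ is the minimizer, over symmetric matrices $B$, of

$$\mathcal J_k^j(B)=\|B\|_F^2+\sum_{i<k}\omega_i^2\|Bs_i-y_i^j\|^2 . \tag{2.2}$$

Equivalently, $B_k^j$ solves

$$BV_k+V_kB=Y_k^j+(Y_k^j)^T,\qquad V_k=I+\sum_{i<k}z_iz_i^T,\qquad Y_k^j=\sum_{i<k}\omega_i^2y_i^js_i^T. \tag{2.3}$$

**Algorithm 2.1.**

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $r>0$, $M_0\ge1$.

*Data.* $x_0\in\mathbb R^n$.

*Step 0. Initialization.* Set $k=0$, $V_0=I$, and $Y_0^j=B_0^j=0$ for $j=0,\dots,m$.

*Step 1. Computation of a matrix.*

i. Compute the solution $d_k^0$ of $QP(x_k,I,0)$ and a multiplier $\mu_k$. Let $\rho_k=\|d_k^0\|$. If $\rho_k=0$, stop. Otherwise set
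$$M_k=M_0+\ln(1+\min\{k,1/\rho_k\}).$$

ii. Form
$$B_k=B_k^0+\sum_{j=1}^m\mu_{k,j}B_k^j,\qquad R_k=\sum_{j=1}^{m_e}\nabla c_j(x_k)\nabla c_j(x_k)^T+\sum_{j=m_e+1}^m\mu_{k,j}\nabla c_j(x_k)\nabla c_j(x_k)^T .$$
Let $\kappa_k$ be the smallest $\kappa\in\{1,2,4,\dots\}$ such that $B_k+\kappa(R_k+V_k^{-1})\succeq\kappa^{-1}I$, and let
$$\bar H_k=B_k+\kappa_k(R_k+V_k^{-1}).$$

iii. If $M_k^{-1}I\preceq\bar H_k\preceq M_kI$, set $H_k=\bar H_k$. Otherwise set $H_k=I$.

*Step 2. Computation of a new iterate.*

i. Compute the solution $d_k$ of $QP(x_k,H_k,0)$, and let $\Delta_k=w(x_k)-\hat w(x_k;d_k)$.

ii. Let $q_{k,j}=\frac12\langle d_k,B_k^jd_k\rangle$ for $j=1,\dots,m$, and compute the solution $D_k$ of $QP(x_k,H_k,q_k)$. If
$$\|D_k-d_k\|\le\min\{\|d_k\|,\,M_k\|d_k\|^2\}, \tag{2.4}$$
set $\tilde d_k=D_k-d_k$. Otherwise set $\tilde d_k=0$.

iii. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
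$$w(x_k+td_k+t^2\tilde d_k)\le w(x_k)-\alpha t\Delta_k, \tag{2.5}$$
and set $x_{k+1}=x_k+t_kd_k+t_k^2\tilde d_k$.

*Step 3. Updates.* Obtain $V_{k+1}$, $Y_{k+1}^j$ and $B_{k+1}^j$ from (2.3). Replace $k$ by $k+1$ and return to Step 1. □

**Remarks.**

(i) Gradients are evaluated only at the iterates. Functions are evaluated only at $x_0$ and at the trial points in (2.5).

(ii) Past steps need not be stored, since $V_k$ and $Y_k^j$ change by rank one terms. One spectral decomposition of $V_k$ diagonalizes all the equations (2.3).

(iii) The matrix $B_k$ may stay wrong in directions that the steps never explore. The term $V_k^{-1}$ restores positive definiteness in those directions without spoiling the accuracy in the others.

## 3. Convergence analysis.

### 3.1. Global convergence.

Only the following assumption is needed at first.

**A1.** The functions $c_0,\dots,c_m$ are continuously differentiable.

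**Proposition 3.1.**

Algorithm 2.1 is well defined. If it does not stop at iteration $k$, then

$$\Delta_k\ge\langle d_k,H_kd_k\rangle\ge\|d_k\|^2/M_k>0 . \tag{3.1}$$

*Proof.*

The number $\kappa_k$ exists because $R_k\succeq0$ and $V_k^{-1}\succ0$. Since $x_k$ is not stationary, $d_k\ne0$. If $\lambda$ is a multiplier for $d_k$, then (2.1) gives

$$\Delta_k=\langle d_k,H_kd_k\rangle+\psi(c(x_k))-\langle\lambda,c(x_k)\rangle,$$

and (3.1) follows. Since $\psi$ is Lipschitz and convex,

$$w(x+td+t^2\tilde d)=\hat w(x;td)+o(t)\le w(x)-t\{w(x)-\hat w(x;d)\}+o(t) \tag{3.2}$$

as $t\downarrow0$, uniformly for $x,d,\tilde d$ in bounded sets. Hence (2.5) holds for small $t$. Finally $w(x_{k+1})<w(x_k)$, so $s_k\ne0$ and $\omega_k$ is defined. □

If the algorithm stops, it does so at a stationary point. We suppose henceforth that it generates an infinite sequence. This sequence has accumulation points if, for instance, $\{x\mid w(x)\le w(x_0)\}$ is compact.

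**Theorem 3.2.**

If a subsequence $\{x_k\}_{k\in K}$ converges to $\bar x$, then $\bar x$ is stationary and $\{d_k\}_{k\in K}$ and $\{s_k\}_{k\in K}$ tend to zero. If in addition $d_k$ satisfies the linearized constraints for infinitely many $k\in K$, then $\bar x$ is a KKT point of (P).

*Proof.*

All limits are taken along $K$. Suppose that $\bar x$ is not stationary. Since $\Lambda$ is compact, we may pass to the limit along subsequences in (2.1). This shows that $\rho_k$ is bounded away from zero. Then $M_k$, $H_k$, $H_k^{-1}$, $d_k$ and $\tilde d_k$ are bounded, and the same argument shows that $d_k$ is bounded away from zero. By (3.1) and (3.2), so are $\Delta_k$ and $t_k$. This contradicts (2.5), because the whole sequence $\{w(x_k)\}$ decreases to $w(\bar x)$.

Thus $\bar x$ is stationary. The vectors $d_k^0$ are bounded and each of their accumulation points solves $QP(\bar x,I,0)$. Hence $\rho_k\to0$, and therefore $M_k\rho_k\to0$.

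The functions $\xi\mapsto\psi(\xi)-\langle\mu_k,\xi\rangle$ are nonnegative and uniformly Lipschitz, and they vanish at $c(x_k)+A(x_k)d_k^0$. Consequently, for some constant $C$,

$$w(x_k)\le L(x_k,\mu_k)+C\rho_k,\qquad \hat w(x_k;d_k)\ge L(x_k,\mu_k)-\langle d_k^0,d_k\rangle .$$

With (3.1), this gives $\|d_k\|^2\le M_k\rho_k(C+\|d_k\|)$. So $d_k\to0$, and $\|s_k\|\le2\|d_k\|\to0$. Under the additional hypothesis, passing to the limit in the linearized constraints shows that $\bar x$ is feasible. □

The additional hypothesis holds under the assumption on $r$ made in [19], recalled after (2.1). It is not used below.

### 3.2. Superlinear convergence.

For the rest of Section 3, $x^*$ is an accumulation point of $\{x_k\}$ with the following properties.

**A2.** The functions $c_0,\dots,c_m$ have Lipschitz continuous Hessians near $x^*$.

**A3.** The point $x^*$ is a KKT point of (P), the gradients of the constraints active at $x^*$ (equalities included) are linearly independent, and the multiplier $\lambda^*$ satisfies $|\lambda_j^*|<r$ for all $j$.

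**A4.** The matrix $G=\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite on
$$T=\{v\mid\langle\nabla c_j(x^*),v\rangle=0,\ j\in S\},\qquad S=\{1,\dots,m_e\}\cup\{j>m_e\mid\lambda_j^*>0\}.$$

Let $p=\dim T=n-|S|$, and let $P$ be the orthogonal projector onto $T$. We write

$$e=x-x^*,\qquad e_k=x_k-x^*,\qquad G^j=\nabla^2c_j(x^*),\qquad E(x)=w(x)-w(x^*).$$

The letters $C$ and $\gamma$ denote positive constants whose values may change from line to line.

Let $\varphi(\xi)=\psi(\xi)-\langle\lambda^*,\xi\rangle$. By A3, $\varphi(\xi)\ge\gamma\sum_{j\in S}|\xi_j|$. Also, $\varphi(\xi)=0$ whenever $\xi_j=0$ for $j\in S$ and $\xi_j\le0$ for $j\notin S$. We have

$$\hat w(x;d)=L(x,\lambda^*)+\langle\nabla_xL(x,\lambda^*),d\rangle+\varphi(c(x)+A(x)d), \tag{3.3}$$

where $\nabla_xL(x,\lambda^*)=Ge+O(\|e\|^2)$. Taking $d=0$ gives

$$E(x)=\tfrac12\langle e,Ge\rangle+\varphi(c(x))+O(\|e\|^3). \tag{3.4}$$

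Since $\langle\nabla c_j(x^*),e\rangle=c_j(x)+O(\|e\|^2)$ for $j\in S$, we also have, near $x^*$,

$$\|(I-P)e\|\le C\{\varphi(c(x))+\|e\|^2\}. \tag{3.5}$$

The next two lemmas are estimates of a standard kind. We prove them because their dependence on $H$ matters.

**Lemma 3.3.**

There are $C,\gamma>0$ and a neighborhood of $x^*$ in which the following hold.

(i) $E(x)\ge\gamma\|e\|^2$.

(ii) If $M\ge1$, $M^{-1}I\preceq H\preceq MI$, and $d$ solves $QP(x,H,0)$, then
$$\|d\|\le CM\|e\|,\qquad w(x)-\hat w(x;d)\ge\gamma E(x)/M .$$

*Proof.*

Let $\Phi=\|e\|^2+\varphi(c(x))$. By A4 and (3.5),

$$\langle e,Ge\rangle\ge\gamma\|e\|^2-C\|e\|\Phi . \tag{3.6}$$

With (3.4), this gives $\gamma\Phi\le E(x)\le C\Phi$ near $x^*$, which proves (i).

By linear independence, there is $\bar d=-e+O(\|e\|^2)$ such that $c_j(x)+\langle\nabla c_j(x),\bar d\rangle=0$ for every active $j$. The remaining linearized constraints are negative at $\bar d$, so $\varphi(c(x)+A(x)\bar d)=0$. Comparing the objective values of $QP(x,H,0)$ at $d$ and $\bar d$ by means of (3.3), we get

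$$\|d\|^2/(2M)-C\|e\|\|d\|\le CM\|e\|^2 .$$

This yields the first bound in (ii). Next, (3.3) and (3.6) give

$$w(x)-\hat w(x;\bar d)=\varphi(c(x))+\langle e,Ge\rangle+O(\|e\|^3)\ge\gamma_1\Phi$$

for some $\gamma_1\in(0,1]$. We may assume $\|\bar d\|^2\le2\Phi$. For $\theta\in[0,1]$, optimality of $d$ and convexity of $\hat w(x;\cdot)$ imply

$$w(x)-\hat w(x;d)\ge w(x)-\hat w(x;\theta\bar d)-\tfrac12\theta^2\langle\bar d,H\bar d\rangle\ge(\theta\gamma_1-\theta^2M)\Phi .$$

The choice $\theta=\gamma_1/(2M)$ gives the second bound. □

**Lemma 3.4.**

There are $C,\varepsilon>0$, independent of $H$, such that the following hold whenever $d,\lambda,\xi$ satisfy (2.1) and $\|e\|+\|d\|+\|Hd\|+\|q\|\le\varepsilon$.

(i) $\lambda_j=0$ for every $j$ inactive at $x^*$, $\ \|\lambda-\lambda^*\|\le C(\|e\|+\|Hd\|)$, and $\varphi(\xi)=0$.

(ii) $\|e+d\|\le C\zeta$, where $\zeta=\|P(H-G)d\|+\|q\|+\|e\|(\|e\|+\|d\|+\|Hd\|)$.

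*Proof.*

By (2.1), each $\lambda_j$ maximizes $\lambda_j\xi_j$ over its interval. For inactive $j$ we have $\xi_j<0$, and so $\lambda_j=0=\lambda_j^*$. The equation

$$A(x)^T(\lambda-\lambda^*)=-Hd-\nabla_xL(x,\lambda^*) \tag{3.7}$$

and linear independence then give the bound on $\lambda-\lambda^*$. For small $\varepsilon$ and $j\in S$, it follows that $\lambda_j$ is interior to its interval, so $\xi_j=0$. For $j\notin S$ we have $\lambda_j<r$, so $\xi_j\le0$ and $\lambda_j\xi_j=0$. This proves (i), and shows that $(\lambda_j-\lambda_j^*)\xi_j=0$ for all $j$.

For active $j$, we have $\xi_j=\langle\nabla c_j(x^*),e+d\rangle+O(\zeta)$. Hence there is $u=e+d+O(\zeta)$ with $\langle\nabla c_j(x^*),u\rangle=\xi_j$ for all active $j$. Then $u\in T$ and $\langle\lambda-\lambda^*,A(x^*)u\rangle=0$. By (3.7) and (i),

$$Gu+(H-G)d+A(x^*)^T(\lambda-\lambda^*)=O(\zeta).$$

Taking the inner product with $u=Pu$ gives $\langle u,Gu\rangle\le C\zeta\|u\|$. Now (ii) follows from A4. □

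We first obtain a crude rate, using only the safeguards in the algorithm.

**Proposition 3.5.**

The whole sequence $\{x_k\}$ converges to $x^*$. Moreover,

$$k\|s_k\|\to0,\qquad \tilde d_k=o(\|d_k\|),\qquad \|e_k\|=O(\|s_k\|\ln^3k).$$

*Proof.*

Let $U$ be a ball about $x^*$ on which Lemma 3.3 holds. Since $E(x_k)\to0$, the iterates that lie in $U$ converge to $x^*$. By Theorem 3.2, the steps taken from them tend to zero. Thus, for large $k$, $x_k\in U$ implies $x_{k+1}\in U$. Hence $x_k\to x^*$ and $d_k\to0$.

For large $k$ and $t\in[0,1]$, A2, (2.4) and (3.1) give

$$w(x_k+td_k+t^2\tilde d_k)\le\hat w(x_k;td_k)+Ct^2(\|d_k\|^2+\|\tilde d_k\|)\le w(x_k)-t\Delta_k+2Ct^2M_k^2\Delta_k .$$

Therefore $t_k\ge\gamma M_k^{-2}$. By (2.5) and Lemma 3.3 (ii),

$$E(x_{k+1})\le(1-\gamma M_k^{-3})E(x_k).$$

Since $M_k=O(\ln k)$, we get $E(x_k)=O(\exp(-\gamma k/\ln^3k))$. By Lemma 3.3, the vectors $e_k$, $d_k$, $H_kd_k$ and $s_k$ tend to zero faster than any power of $1/k$. In particular $k\|s_k\|\to0$, and $\|\tilde d_k\|\le M_k\|d_k\|^2=o(\|d_k\|)$.

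Lemma 3.4 (ii) now applies with $q=0$, and gives $\|e_k\|\le CM_k\|d_k\|+o(\|e_k\|)$. Since $\|s_k\|\ge t_k\|d_k\|/2$ for large $k$, we conclude that $\|e_k\|\le CM_k^3\|s_k\|$. □

The errors of the estimates $B_k^j$ are measured by the norms

$$|v|_k=\langle v,V_k^{-1}v\rangle^{1/2}.$$

Since $V_k\succeq I$, we have $\|V_k^{-1}v\|\le|v|_k\le\|v\|$.

**Lemma 3.6.**

(i) There is $C$ such that $\|(B_k^j-G^j)v\|\le C|v|_k$ for all $k$, all $v$, and $j=0,\dots,m$.

(ii) $|d_k|_k=o(\|d_k\|)$.

*Proof.*

By A2 and Proposition 3.5, for large $i$,

$$\omega_i\|G^js_i-y_i^j\|\le C\omega_i\|s_i\|(\|e_i\|+\|s_i\|)=O\!\left(\frac{\ln^3i}{i+1}\right).$$

These numbers are square summable, so $\mathcal J_k^j(G^j)$ is bounded in $k$. Let $X=G^j-B_k^j$. Since $X$ is symmetric and $B_k^j$ minimizes the quadratic function (2.2) over symmetric matrices,

$$\mathcal J_k^j(G^j)=\mathcal J_k^j(B_k^j)+\|XV_k^{1/2}\|_F^2 .$$

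Thus $\|XV_k^{1/2}\|\le C$, which is (i).

Let $u_k=s_k/\|s_k\|$. By the Sherman-Morrison formula,

$$\operatorname{tr}V_k^{-1}-\operatorname{tr}V_{k+1}^{-1}=\frac{\|V_k^{-1}u_k\|^2}{(k+1)^2\|s_k\|^2+|u_k|_k^2}\ge\frac{|u_k|_k^4}{(k+1)^2\|s_k\|^2+1}.$$

The left sides have sum at most $n$, and $k\|s_k\|\to0$. Hence $|u_k|_k\to0$. Since $d_k=s_k/t_k-t_k\tilde d_k$ and $\|s_k\|\le2t_k\|d_k\|$, we obtain

$$|d_k|_k\le2|u_k|_k\|d_k\|+\|\tilde d_k\|=o(\|d_k\|).\qquad\square$$

The next result takes the place of assumption (1.1).

**Proposition 3.7.**

We have $M_k\to\infty$, the sequences $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded, and for large $k$

$$\|P(H_k-G)v\|\le C(|v|_k+\|e_k\|\|v\|)\qquad\forall v\in\mathbb R^n. \tag{3.8}$$

*Proof.*

Lemmas 3.3 and 3.4 with $H=I$ give $\rho_k=O(\|e_k\|)$ and $\mu_k-\lambda^*=O(\|e_k\|)$. In particular $M_k\to\infty$. By Lemma 3.6 (i),

$$\|(B_k-G)v\|\le C_1(|v|_k+\|e_k\|\|v\|) \tag{3.9}$$

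for some $C_1$. Also $R_k=R^*+O(\|e_k\|)$, where $R^*$ is defined like $R_k$ with $(x^*,\lambda^*)$ in place of $(x_k,\mu_k)$.

The matrix $R^*$ is positive semidefinite with null space $T$. By A4, there are therefore $\kappa^*,\theta>0$ with $G+\kappa^*R^*\succeq3\theta I$. For large $k$ and all $v$,

$$\langle v,(B_k+\kappa^*R_k)v\rangle\ge2\theta\|v\|^2-C_1\|v\|\,|v|_k\ge\theta\|v\|^2-\frac{C_1^2}{4\theta}\langle v,V_k^{-1}v\rangle .$$

So every $\kappa\ge\max\{\kappa^*,C_1^2/(4\theta),1/\theta\}$ passes the test in Step 1 ii, and $\{\kappa_k\}$ is bounded. It follows that $\bar H_k$ and $\bar H_k^{-1}$ are bounded. Since $M_k\to\infty$, we have $H_k=\bar H_k$ for large $k$. Finally, (3.8) follows from (3.9), $PR^*=0$ and $\|V_k^{-1}v\|\le|v|_k$. □

We can now show that the predicted correction removes the Maratos effect.

**Theorem 3.8.**

Under A1–A4, $t_k=1$ and $s_k=D_k$ for all large $k$. Thus each iteration eventually evaluates the functions and their gradients once, at the new iterate. Convergence is Q-superlinear:

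$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0 .$$

Moreover, with $\eta_k=|D_k|_k+\|D_k\|^2$, for large $k$,

$$\|e_{k+1}\|\le C\eta_k,\qquad\|(I-P)e_{k+1}\|\le C\|s_k\|\eta_k . \tag{3.10}$$

*Proof.*

By Proposition 3.7 and Lemmas 3.3 and 3.6, $d_k=O(\|e_k\|)$ and $q_k=O(\|d_k\|^2)$. Let $(\lambda,\xi)$ and $(\lambda',\xi')$ correspond to $d_k$ and $D_k$ in (2.1). Then

$$H_k(D_k-d_k)=-A(x_k)^T(\lambda'-\lambda),\qquad\langle\lambda'-\lambda,\xi'-\xi\rangle\ge0,$$

and so

$$\langle D_k-d_k,H_k(D_k-d_k)\rangle\le\langle\lambda'-\lambda,q_k\rangle . \tag{3.11}$$

Since $\Lambda$ is bounded, $D_k-d_k\to0$. Lemma 3.4 therefore applies to both subproblems. Both multipliers vanish on the inactive constraints, so linear independence gives $\|\lambda'-\lambda\|\le C\|D_k-d_k\|$. Then (3.11) yields

$$D_k-d_k=O(\|d_k\|^2). \tag{3.12}$$

As $M_k\to\infty$, test (2.4) is eventually passed, and the first trial point is $x_k+D_k$.

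By Lemma 3.4 (ii), (3.8), (3.12) and Lemma 3.6 (ii),

$$\|e_k+D_k\|\le C(|D_k|_k+\|e_k\|^2)=o(\|e_k\|).$$

Hence $D_k$ and $d_k$ both equal $-e_k+o(\|e_k\|)$, and

$$\|e_k+D_k\|\le C\eta_k,\qquad\eta_k=o(\|e_k\|). \tag{3.13}$$

For $j=1,\dots,m$, a Taylor expansion, (3.12) and Lemma 3.6 (i) give

$$\begin{aligned}c_j(x_k+D_k)-\xi_j'&=\tfrac12\langle D_k,G^jD_k\rangle-\tfrac12\langle d_k,B_k^jd_k\rangle+O(\|e_k\|^3)\\&=\tfrac12\langle D_k,(G^j-B_k^j)D_k\rangle+O(\|e_k\|^3)=O(\|D_k\|\eta_k).\end{aligned}$$

Since $\varphi$ is Lipschitz and $\varphi(\xi')=0$,

$$\varphi(c(x_k+D_k))=O(\|D_k\|\eta_k). \tag{3.14}$$

By (3.4), (3.13) and (3.14), $E(x_k+D_k)=o(\|e_k\|^2)$. On the other hand, (3.3), (3.4) and $\varphi\ge0$ give

$$\Delta_k\le\varphi(c(x_k))+\langle e_k,Ge_k\rangle+o(\|e_k\|^2)\le2E(x_k)+o(\|e_k\|^2).$$

Consequently

$$w(x_k+D_k)-w(x_k)+\alpha\Delta_k\le-(1-2\alpha)E(x_k)+o(\|e_k\|^2).$$

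By Lemma 3.3 (i), the right side is negative for large $k$. Thus $t_k=1$ and $e_{k+1}=e_k+D_k$. Superlinear convergence and the first bound in (3.10) follow from (3.13). The second bound follows from (3.5), (3.13) and (3.14). □

### 3.3. Order of convergence.

The first bound in (3.10) is enough for the order $\tau_n$. The second bound is what replaces $n$ by $p+1$.

**Theorem 3.9.**

Under A1–A4, let $N=\min\{n,p+1\}$. There is $\gamma>0$ such that, for all large $k$,

$$\|x_k-x^*\|\le\exp(-\gamma\,\tau_N^{\,k}).$$

*Proof.*

Let $\sigma_k=\|s_k\|$. By Theorem 3.8, $\sigma_k/\|e_k\|\to1$ and $\sigma_{k+1}/\sigma_k\to0$. For large $k$ we have $\eta_k=|s_k|_k+\sigma_k^2$, and so $\eta_{k+1}\le2\sigma_{k+1}=O(\eta_k)$. Apply (3.10) to both terms of $s_{k+1}=e_{k+2}-e_{k+1}$. We find $k_0\ge1$ and $C_0\ge1$ such that, for $k\ge k_0-1$, we have $s_k=D_k$ and

$$\sigma_{k+1}\le\sigma_k\le1,\qquad\sigma_{k+1}\le C_0\eta_k,\qquad\|(I-P)s_{k+1}\|\le C_0\sigma_k\eta_k . \tag{3.15}$$

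A step may be much shorter than its bound in (3.15), and it may then be far from tangent. To keep track of this, define for $j\ge k_0$

$$\ell_j=\frac{C_0\eta_{j-1}}{\sigma_j}\ge1,\qquad b_j=\ell_j\,\frac{\sigma_{j-1}}{\sigma_j}\ge1 .$$

From the definition of $z_j$ and (3.15),

$$\|z_j\|\le\frac1{\sigma_j}\le\frac{b_j}{\sigma_{j-1}},\qquad\|(I-P)z_j\|\le b_j . \tag{3.16}$$

*(a) A lower bound on the determinant.* We have $\det V_{j+1}/\det V_j=1+|z_j|_j^2$ and $|s_j|_j=(j+1)\sigma_j^2|z_j|_j$. Therefore

$$\ell_{j+1}\sigma_{j+1}=C_0\eta_j\le2C_0(j+1)\,\sigma_j^2\left(\frac{\det V_{j+1}}{\det V_j}\right)^{1/2}.$$

Multiply these inequalities for $j=k_0,\dots,k$, and use $\ell_{k+1}\ge1$. For large $k$, this gives

$$\sigma_{k+1}\prod_{j=k_0}^k\ell_j\le\exp(Ck\ln k)\,(\det V_{k+1})^{1/2}\prod_{j=k_0}^k\sigma_j . \tag{3.17}$$

*(b) An upper bound on the determinant.* Let $k\ge k_0+n$. For $J\subset\{k_0,\dots,k\}$, let $\operatorname{vol}(J)$ be the norm of the exterior product of the vectors $z_j$, $j\in J$. This is the square root of their Gram determinant, and $\operatorname{vol}(\emptyset)=1$. Since $V_{k+1}\preceq\|V_{k_0}\|\,(I+\sum_{j=k_0}^kz_jz_j^T)$, the Cauchy-Binet formula gives

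$$\det V_{k+1}\le\|V_{k_0}\|^n\sum_{|J|\le n}\operatorname{vol}(J)^2 .$$

The sum has at most $(k+1)^n$ terms, and we bound each of them in two ways. First, by Hadamard's inequality and the monotonicity of $\sigma_j$,

$$\operatorname{vol}(J)\le\frac1{\sigma_k\sigma_{k-1}\cdots\sigma_{k-n+1}} .$$

Second, write $z_j=Pz_j+(I-P)z_j$ and expand the exterior product into at most $2^n$ terms. A term with more than $p$ factors in $T$ vanishes. Consider a term whose factors $Pz_j$ are indexed by $J'\subset J$, with $|J'|\le p$. By (3.16) and $b_j\ge1$, its norm is at most

$$\prod_{j\in J}b_j\prod_{j\in J'}\frac1{\sigma_{j-1}}\le\frac{\prod_{j=k_0}^kb_j}{\sigma_{k-1}\cdots\sigma_{k-p}}\le\frac{\prod_{j=k_0}^k\ell_j}{\sigma_k\sigma_{k-1}\cdots\sigma_{k-p}} .$$

The last inequality holds because the ratios $\sigma_{j-1}/\sigma_j$ telescope to $\sigma_{k_0-1}/\sigma_k\le1/\sigma_k$.

Use the first bound if $N=n$, and the second otherwise. In both cases,

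$$(\det V_{k+1})^{1/2}\le C(k+1)^{n/2}\,\frac{\prod_{j=k_0}^k\ell_j}{\sigma_k\sigma_{k-1}\cdots\sigma_{k-N+1}} . \tag{3.18}$$

*(c) The recursion.* When (3.18) is substituted into (3.17), the factors $\ell_j$ cancel. With $a_j=-\ln\sigma_j$, we obtain for large $k$

$$a_{k+1}\ge\sum_{j=k_0}^{k-N}a_j-Ck\ln k .$$

Let $U_k=\sum_{j=k_0}^ka_j-k^2$. Superlinear convergence implies $a_j/j\to\infty$, so $U_k>0$ for large $k$. Also $(k-N)^2-Ck\ln k\ge2k+1$ for large $k$. Hence, from some index on,

$$a_{k+1}\ge U_{k-N}+2k+1,\qquad\text{and so}\qquad U_{k+1}\ge U_k+U_{k-N}.$$

Choose $\gamma>0$ such that $U_k\ge\gamma\tau_N^k$ for $N+1$ consecutive, sufficiently large indices. Since $\tau_N^{k+1}=\tau_N^k+\tau_N^{k-N}$, the same bound holds for all later indices. Thus $a_{k+1}\ge\gamma\tau_N^{k-N}$ for large $k$. As $\|e_k\|\le2\sigma_k$ eventually, the claim follows with a smaller $\gamma$. □

By Theorems 3.8 and 3.9, the algorithm reaches $\|x_k-x^*\|\le\varepsilon$ after at most

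$$\frac{\ln\ln(1/\varepsilon)}{\ln\tau_N}+O(1) \tag{3.19}$$

evaluations of the functions and their gradients, as $\varepsilon\to0$. The $O(1)$ term depends on the problem, the parameters and the starting point.

## 4. A worst case example.

This section only serves to show how much room is left in (3.19). The example has affine constraints and is built by the resisting oracle technique [17]. By a *deterministic first order method* we mean a rule that fixes $x_0$ and chooses each $x_{k+1}$ from the values and gradients of the problem functions at $x_0,\dots,x_k$. Here every evaluation point is counted in the sequence.

**Proposition 4.1.**

Let $2\le p\le n$. For every deterministic first order method there is a problem (P) with three times continuously differentiable data whose unique solution $x^*$ satisfies A2–A4 with $\dim T=p$, and for which

$$\|x_k-x^*\|\ge\exp(-C\tau_{p-1}^{\,k})\qquad\forall k,$$

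for some constant $C$.

*Proof.*

Let the constraints set the last $n-p$ variables to zero, and let $f$ depend only on the first $p$ variables. The multipliers are then zero, and it suffices to construct a strongly convex $f$ on $\mathbb R^p$. We identify points with their first $p$ coordinates.

Let $\nu=p-1$. Set $\delta_k=1$ for $k\le0$, and

$$\delta_{k+1}=\theta\,2^{-k}\delta_k\delta_{k-\nu}\qquad(k\ge0),$$

where $\theta\in(0,\frac17]$ is fixed below. The numbers $-\ln\delta_k+(k+\nu+1)\ln2-\ln\theta$ satisfy the recursion $a_{k+1}=a_k+a_{k-\nu}$. Hence $-\ln\delta_k=O(\tau_\nu^k)$.

We construct smooth functions $f_k$ with minimizers $\bar x_k$, starting from $f_0(x)=\frac12\|x-\bar x_0\|^2$ with $\|\bar x_0-x_0\|=1$. The point $x_{k+1}$ is the one that the method chooses from the data of $f_k$ at $x_0,\dots,x_k$. Let $\mathcal A_k$ be the affine hull of the points $x_j$ with $\max\{0,k-\nu+1\}\le j\le k$. We maintain three properties.

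(a) For $k\ge1$, $f_k-f_{k-1}$ and its gradient vanish at $x_0,\dots,x_{k-1}$, and its derivatives of orders $0$ to $3$ are bounded in norm by $2^{-k}/3$.

(b) For $k\ge1$, $\|\bar x_k-\bar x_{k-1}\|\le3\delta_k$.

(c) For $k\ge0$, $\operatorname{dist}(\bar x_k,\mathcal A_k)\ge\delta_k$.

Suppose that they hold up to $k$. Since $\delta_{i+1}\le\delta_i/7$ for $i\ge0$,

$$\|\bar x_k-x_j\|\ge\delta_j-3\sum_{i>j}\delta_i\ge\delta_j/2\qquad(0\le j\le k). \tag{4.1}$$

Let $u$ be the unit vector pointing to $\bar x_k$ from its projection on $\mathcal A_k$. Set

$$\varrho=\delta_{k-\nu}/2,\qquad b=\min\{\operatorname{dist}(\bar x_k,\mathcal A_k),\varrho\}\ge\delta_k/2,\qquad\pi=\bar x_k-bu .$$

Since $\dim\mathcal A_k\le p-2$, some hyperplane contains $\mathcal A_k$ and $x_{k+1}$, and hence also $\mathcal A_{k+1}$. Let $v$ be a unit normal to it with $\langle v,\bar x_k-x_{k+1}\rangle\ge0$. The symmetric matrix

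$$Z=uv^T+vu^T-\langle u,v\rangle uu^T$$

satisfies $Zu=v$ and annihilates all directions parallel to $\mathcal A_k$. Fix, once for all $k$, a smooth function $\chi$ that equals one near the origin and has compact support in the open unit ball. Define

$$f_{k+1}(x)=f_k(x)-\frac{\delta_{k+1}}b\,\langle x-\pi,Z(x-\pi)\rangle\,\chi\!\left(\frac{x-\bar x_k}\varrho\right).$$

By (4.1), the points $x_j$ with $j\le k-\nu$ lie outside the support of the added term. If $\mathcal A_k$ meets this support, then $\pi\in\mathcal A_k$, and $Z(x-\pi)=0$ on $\mathcal A_k$. So the added term and its gradient vanish at $x_0,\dots,x_k$.

On the support we have $\|x-\pi\|\le2\varrho\le1$. The derivatives of orders $0$ to $3$ of the added term are therefore bounded by $C\delta_{k+1}/(b\varrho)\le4C\theta2^{-k}$, where $C$ depends only on $\chi$. Thus (a) holds at $k+1$ if $\theta$ is small enough, independently of $k$.

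By (a), $\|\nabla^2f_{k+1}-I\|\le\frac13$ everywhere. Since $\nabla f_{k+1}(\bar x_k)=-2\delta_{k+1}v$, we have

$$\bar x_{k+1}-\bar x_k=2\delta_{k+1}Q^{-1}v,$$

where $Q$ is an average of Hessians of $f_{k+1}$ and $\|Q^{-1}-I\|\le\frac12$. This gives (b). It also gives $\langle v,\bar x_{k+1}-x_{k+1}\rangle\ge\delta_{k+1}$, and hence (c).

By (a), the functions $f_k$ converge, with three derivatives, to a strongly convex function $f$. Its values and gradients at $x_0,\dots,x_k$ are those of $f_k$, so the method applied to $f$ generates $\{x_k\}$. Its minimizer is $x^*=\lim\bar x_k$, and (4.1) gives $\|x_j-x^*\|\ge\delta_j/2$ for all $j$. □

The quantity $N\ln\tau_N=-\ln(\tau_N-1)$ increases with $N$. Hence, for $p\ge2$,

$$\frac{\ln\tau_{p-1}}{\ln\tau_{p+1}}\le\frac{p+1}{p-1}.$$

The leading term in (3.19) is therefore within the factor $(p+1)/(p-1)$ of the best that a deterministic first order method can guarantee under A1–A4.

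## 5. Concluding remarks.

Under A1–A4, the constraint gradients that an SQP method computes in any case carry enough information to remove the Maratos effect. Neither auxiliary evaluations nor increases of the merit function are needed. The same information gives Hessian approximations whose boundedness and accuracy along the steps can be proved, and a guaranteed order of convergence that depends only on $p$.

These gains are paid for in linear algebra. Algorithm 2.1 stores one $n\times n$ matrix for each problem function and solves up to three quadratic programs per iteration, so it is meant for problems in which evaluations dominate the cost. The theorems concern the estimates (2.2), and say nothing about the BFGS matrices used in the experiments of [19]. They are asymptotic and assume exact arithmetic. The matrix $V_k$ can become very ill conditioned, and no numerical tests have been made. As in [19], the choice of $r$ is not addressed. Finally, the gap between the orders $\tau_{p+1}$ and $\tau_{p-1}$ is not closed here.
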